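\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ptwo}{\mathscr P_2}
\newcommand{\Rs}{\mathsf R}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{When Recombination Stabilizes Selection:\\
A Resistance Criterion for Population-Based Optimizers}
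\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the operator calculus of Malo et al.\ (2026), the first-order effects of mutation, selection, and recombination add, and finite-population guarantees require estimates in the $2$-Wasserstein distance. Selection alone is not Lipschitz in that distance. We ask whether another operator can supply the stability that selection lacks. Drift and diffusion never can. A two-parent crossover that commutes with translations and dilations can if and only if its offspring law, viewed as an electrical conductor, has finite resistance $\Rs$ between the parents. For selection strength $\omega$, recombination rate $\gamma$, and a bounded score $\Phi$ satisfying a necessary decay condition, the best exponential stability rate on populations of root-mean-square radius below $r$ is $\omega^2\Rs\|\nabla\Phi\|_\infty^2r^2/(4\gamma)+O(r)$. The uniform law on the segment between the parents uniquely minimizes the resistance. Midpoint, discrete, and simulated binary crossover have infinite resistance, as does coordinatewise blending in dimension at least two. Finite resistance gives a unique mean-field evolution and a finite-population error of the order of independent sampling. With midpoint crossover, uniqueness can fail at every level of Gaussian mutation.
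\end{abstract}

\section{Introduction}\label{sec:intro}

A population-based optimizer is assembled from rules that move candidates, reweight them, and breed new ones. \citet{malo} show that the leading effects of these rules add, so that mutation, selection, and recombination together generate a transport--reaction--jump (TRJ) equation. Their method is to check each operator separately and then sum the bounds. Passing from the equation to a finite run requires, in their Corollary~6.1, an approximation estimate in the $2$-Wasserstein distance $W_2$.

The usual source of such estimates is a stability bound $W_2(\mu_t,\nu_t)\le e^{\kappa t}W_2(\mu_0,\nu_0)$. Mutation and recombination each satisfy one. Selection does not, so separate checks give $\kappa=\infty$ for every assembly that contains it. This suggests a question about interaction between the components: \emph{can an assembly be stable although one of its operators is not, and which operators can bring this about?}

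The answer depends on where offspring are placed. Take a population with two clusters and move one of them by $\eps$. In a short time $t$, selection changes the weight of that cluster by an extra amount of order $\eps t$. Carrying this mass to the other cluster adds a term of order $\eps t$ to $W_2^2$, whereas stability allows only $\eps^2t$. Suppose now that crossover has meanwhile spread a mass of order $t$ along the segment between the clusters. Shifting every offspring by $O(\eps)$ achieves the same transfer, at cost $O(\eps^2t)$. Selection acts as a current between the parents, the offspring form a conductor, and the transport cost is the dissipated power. We prove that this mechanism is both necessary and sufficient, and that it determines the leading constant in the rate.

\paragraph{Contributions.}
\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=*,itemsep=2pt]
\item \emph{Resistance criterion} (Section~\ref{sec:criterion}). A necessary and sufficient condition for $W_2$ stability of the TRJ equation on moment sublevels, with the exact leading term of the optimal rate (Theorem~\ref{thm:main}). It holds in every dimension, at every selection strength, and without convexity or density assumptions.
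\item \emph{Uniqueness and finite populations} (Section~\ref{sec:consequences}). With finite resistance, a steady-state genetic algorithm follows its unique mean-field curve at the independent-sampling rate in $W_2$ (Corollary~\ref{cor:particles}). With midpoint crossover, the same mutation and selection assumptions allow two curves from one initial law (Theorem~\ref{thm:nonunique}).
\item \emph{Classification of crossovers} (Section~\ref{sec:instances}). The resistances of the standard rules, and the identification of the unique offspring law of least resistance (Proposition~\ref{prop:instances}).
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:related} compares the results with earlier work, and Section~\ref{sec:setup} fixes the operators and the notion of stability. Sections~\ref{sec:criterion}--\ref{sec:instances} contain the results and the short proofs. Section~\ref{sec:discussion} records their limits. The longer proofs are in Appendices~\ref{app:flow}--\ref{app:instances}.

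\section{Related Work and Scope}\label{sec:related}

\subsection{Closest results on selection with recombination}
The instability of selection is known. \citet[Example~2.4]{calvez} show with two atoms that normalized reweighting is not $W_2$-Lipschitz, and they use a different method for Fisher's infinitesimal model with quadratic selection. The closest positive result is that of \citet{raoul}, who controls reweighting in $W_2$ for densities bounded below on the region where selection acts. He obtains local exponential convergence for the infinitesimal model in one dimension, under weak and compactly supported selection. The idea that background mass makes reweighting cheap is therefore already present in his work.

Here the population is arbitrary, and the background mass is created by crossover at the same instant as the reweighting. It can be singular, and in dimension at least two a bounded offspring density is never enough. Those two papers add offspring noise of fixed variance and study convergence to equilibrium, so their theorems are not special cases of ours. \citet{frouvelle} study stability of Dirac masses under selection and midpoint recombination, which is a different question from stability between arbitrary solutions.

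\subsection{Particle approximations}
\citet{borghi-ga} proves propagation of chaos for a genetic algorithm in the bounded-Lipschitz distance. \citet{borghi-rm} does so for replicator--mutator dynamics with unbounded potentials. Reweighting is Lipschitz in that weaker distance, and the geometry of the crossover is not needed to control it. \citet[Section~9]{malo} point out that estimates of this kind still have to be converted to $W_2$. \citet{lim} base an abstract mean-field theory on exponential Wasserstein stability of generators and give sufficient conditions for L\'evy-type generators. Our criterion decides the corresponding stability question for selection combined with crossover.

\subsection{Tools taken from earlier work}
The stability and fixed-point arguments follow \citet{dobrushin} and \citet{sznitman}, and the coupling of parent pairs follows \citet{tanaka}. Optimal coupling of resampled particles comes from \citet{fournier-mischler} and \citet{cortez}, and is also used in Borghi's papers. Lemma~\ref{lem:transfer} is a version of the comparison between $W_2$ and a negative Sobolev norm \citep{benamou,peyre}. The lower bound uses Hopf--Lax potentials as in \citet{kuwada} and differentiates the dual transport problem as in \citet{alfonsi}. Effective resistance is the classical notion from network theory \citep{doyle}.

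\section{Problem Setup and the Separation Rate}\label{sec:setup}

\paragraph{Notation.}
The state space is $\R^d$, and $|\cdot|$ is the Euclidean or Frobenius norm. The set $\Ptwo$ of probability laws with finite second moment carries the metric $W_2$. We put $\langle\varphi,\mu\rangle:=\int\varphi\,d\mu$ and call $\rad\mu:=(\int|x|^2d\mu)^{1/2}$ the \emph{radius} of $\mu$. For a random vector, $\|Z\|_2:=(\E|Z|^2)^{1/2}$. We fix a smooth cutoff $\chi$ equal to $1$ on $\{|z|\le1\}$ and to $0$ on $\{|z|\ge2\}$.

\paragraph{Operators.}
We use the balanced canonical operators of \citet[Section~4.5]{malo} with independently drawn parents. Fix $\omega,\gamma>0$ and put $\lambda:=\omega+\gamma$. A measurable mixing rule $b(x,y;\xi)$ with random input $\xi$ defines the offspring laws
\[
Q_{x,y}:=\tfrac12\Law b(x,y;\xi)+\tfrac12\Law b(y,x;\xi),
\qquad
R[\mu]:=\iint Q_{x,y}\,\mu(dx)\mu(dy).
\]
The generator is $G=G_M+G_S+G_R$, where
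\begin{align*}
G_M[\mu](\varphi)&=\int\Bigl(b_M(x;\mu)\cdot\nabla\varphi(x)+\tfrac12\Tr\bigl((B_MB_M^\top)(x;\mu)D^2\varphi(x)\bigr)\Bigr)\mu(dx),\\
G_S[\mu](\varphi)&=-\omega\Cov_\mu\bigl(\Phi(\cdot\,;\mu),\varphi\bigr),
\qquad\qquad
G_R[\mu](\varphi)=\gamma\langle\varphi,R[\mu]-\mu\rangle .
\end{align*}
A \emph{solution} of the TRJ equation is a continuous curve $(\mu_t)$ in $\Ptwo$ such that
\begin{equation}\label{eq:trj}
\langle\varphi,\mu_t\rangle-\langle\varphi,\mu_0\rangle=\int_0^tG[\mu_v](\varphi)\,dv
\qquad\text{for all }\varphi\in C_b^3(\R^d).
\end{equation}
The next two assumptions hold throughout.

\begin{assumption}[Mutation]\label{ass:mutation}
For some $L_M<\infty$ and all $x,x'\in\R^d$, $\mu,\nu\in\Ptwo$,
\[
|b_M(x;\mu)-b_M(x';\nu)|+|B_M(x;\mu)-B_M(x';\nu)|\le L_M\bigl(|x-x'|+W_2(\mu,\nu)\bigr).
\]
\end{assumption}

We may therefore fix $c_1\in\R$ and $c_2\ge0$ such that
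\begin{equation}\label{eq:onesided}
2(x-x')\cdot\bigl(b_M(x;\mu)-b_M(x';\nu)\bigr)+|B_M(x;\mu)-B_M(x';\nu)|^2\le c_1|x-x'|^2+c_2W_2^2(\mu,\nu).
\end{equation}

\begin{assumption}[Crossover]\label{ass:crossover}
For some $L_b<\infty$, all $x,y,x',y',z\in\R^d$, and all $s\ge0$:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=2pt]
\item $\E|b(x,y;\xi)-b(x',y';\xi)|^2\le L_b(|x-x'|^2+|y-y'|^2)$;
\item $b(z+sx,z+sy;\xi)$ has the same law as $z+s\,b(x,y;\xi)$.
\end{enumerate}
\end{assumption}

Condition (ii) says that the rule has no preferred origin or length scale. At $s=0$ it gives $Q_{z,z}=\delta_z$. Both conditions hold for $b=x+\Xi(y-x)$ with any square-integrable random matrix $\Xi$. The third assumption is imposed only where stated.

\begin{assumption}[Selection]\label{ass:selection}
The score $\Phi$ takes values in $[0,1]$, and there are finite $L_0,L_1,L_\Phi$ such that, for all $x,x',\mu,\nu$,
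\begin{gather*}
|\Phi(x;\mu)-\Phi(x';\mu)|\le L_0|x-x'|,\qquad
|x|\,|\Phi(x;\mu)-\Phi(x';\mu)|\le L_1|x-x'|,\\
|\Phi(x;\mu)-\Phi(x;\nu)|\le L_\Phi W_2(\mu,\nu).
\end{gather*}
\end{assumption}

For a $C^1$ score with $|x||\nabla\Phi(x)|\le C$, the second inequality holds with $L_1=2\max\{C,1\}$. Indeed, use the gradient bound if $|x-x'|\le|x|/2$, and $0\le\Phi\le1$ otherwise. This covers the score $f/(1+f)$ of \citet[Section~7]{malo} on, for example, the quartic and Rastrigin objectives.

\begin{definition}[Separation rate]\label{def:rate}
For $r>0$, let $\kappa(r)$ be the infimum of all $\kappa\in\R$ such that any two laws $\mu_0,\nu_0$ of radius below $r$ are the initial values of solutions with
\[
\limsup_{t\downarrow0}\frac{W_2^2(\mu_t,\nu_t)-W_2^2(\mu_0,\nu_0)}{t}\le2\kappa\,W_2^2(\mu_0,\nu_0),
\]
where $\inf\varnothing=\infty$. The assembly is \emph{stable} if $\kappa(r)<\infty$ for every $r$.
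\end{definition}

Any bound $W_2(\mu_t,\nu_t)\le e^{\kappa t}W_2(\mu_0,\nu_0)$ for these initial laws implies $\kappa(r)\le\kappa$, even if it holds only on a short interval depending on the two laws.

\section{The Resistance Criterion}\label{sec:criterion}

\subsection{Resistance of a crossover}

\begin{definition}[Resistance]\label{def:resistance}
Write $\En_{x,y}(h):=\int|\nabla h|^2\,dQ_{x,y}$, and set
\[
\Res(x,y):=\sup\bigl\{(h(y)-h(x))^2:\ h\in C_c^\infty(\R^d),\ \En_{x,y}(h)\le1\bigr\},
\qquad
\Rs:=\sup_{|e|=1}\Res(0,e).
\]
\end{definition}

The supremum is unchanged if $h$ ranges over smooth functions with bounded gradient, because the gradients of $\chi(\cdot/n)h$ are uniformly bounded and converge pointwise to $\nabla h$. Assumption~\ref{ass:crossover}(ii) and the test $h(z)=e\cdot z$ give
\begin{equation}\label{eq:scaling}
\Res(x,x+te)=t^2\Res(0,e)\ge t^2\qquad(t>0,\ |e|=1).
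\end{equation}
When finite, $\Rs$ is thus the best constant in the mean-value inequality
\begin{equation}\label{eq:meanvalue}
|h(y)-h(x)|^2\le\Rs\,|x-y|^2\,\En_{x,y}(h).
\end{equation}
It depends on the crossover alone.

\subsection{Main theorem}

\begin{theorem}[Resistance criterion]\label{thm:main}
Let $\Phi\in C^1(\R^d;[0,1])$ be nonconstant and independent of the population. The assembly is stable if and only if
\begin{equation}\label{eq:criterion}
\Rs<\infty\qquad\text{and}\qquad\sup_x|x|\,|\nabla\Phi(x)|<\infty .
\end{equation}
In that case,
\begin{equation}\label{eq:exact}
\kappa(r)=\frac{\omega^2\,\Rs\,\|\nabla\Phi\|_\infty^2}{4\gamma}\,r^2+O(r)\qquad(r\to\infty).
\end{equation}
\end{theorem}

Mutation enters neither the criterion nor the leading term. A crossover of finite resistance stabilizes arbitrarily strong selection at any positive recombination rate, whereas one of infinite resistance fails at every rate. We derive the theorem from two nonasymptotic bounds.

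\subsection{Upper bound: treating selection and recombination together}

Let $\bar\Phi:=\langle\Phi(\cdot\,;\mu),\mu\rangle$ and define the probability law
\begin{equation}\label{eq:F}
F[\mu]:=\frac\omega\lambda\bigl(1-\Phi(\cdot\,;\mu)+\bar\Phi\bigr)\mu+\frac\gamma\lambda R[\mu],
\qquad\text{so that}\qquad
G_S[\mu]+G_R[\mu]=\lambda(F[\mu]-\mu).
\end{equation}
To sample from $F[\mu]$, draw $X,Y$ independently from $\mu$. With probability $\gamma/\lambda$, return their offspring. Otherwise hold a tournament that returns $Y$ with probability $\frac12(1+\Phi(X;\mu)-\Phi(Y;\mu))$ and $X$ with the remaining probability. Although the tournament alone is not Lipschitz, $F$ is. The reason is that mass shared by two laws can be used to transport their difference.

\begin{lemma}[Transport through shared mass]\label{lem:transfer}
Let $\alpha,\beta\in\Ptwo$ both dominate a nonnegative measure $\eta$. If $|\langle h,\beta-\alpha\rangle|\le c\,\|\nabla h\|_{L^2(\eta)}$ for all $h\in C_c^\infty$, then $W_2(\alpha,\beta)\le c$.
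\end{lemma}

\begin{proof}
By the Riesz theorem there is a vector field $w$ with $\|w\|_{L^2(\eta)}\le c$ and $\langle h,\beta-\alpha\rangle=\int\nabla h\cdot w\,d\eta$. Put $\alpha_s:=(1-s)\alpha+s\beta$ and $w_s:=w\,d\eta/d\alpha_s$. Then $\partial_s\alpha_s+\nabla\cdot(w_s\alpha_s)=0$, and $\|w_s\|_{L^2(\alpha_s)}\le c$ because $d\eta/d\alpha_s\le1$. A weakly continuous curve in $\Ptwo$ that solves this continuity equation has $W_2$-length at most $\int_0^1\|w_s\|_{L^2(\alpha_s)}ds$ \citep[Theorem~8.3.1]{ags}.
\end{proof}

\begin{proposition}[The combined operator is Lipschitz]\label{prop:lipschitz}
Suppose that Assumption~\ref{ass:selection} holds and $\Rs<\infty$. Then $\sqrt\lambda\,W_2(F[\mu],F[\nu])\le\Theta(\rad\mu)\,W_2(\mu,\nu)$ for all $\mu,\nu\in\Ptwo$, where
\[
\Theta(r):=\sqrt{2\gamma L_b+2\omega}+\omega\sqrt{\frac{\Rs}{2\gamma}}\,\bigl((L_0+2L_\Phi)r+3L_1\bigr).
\]
\end{proposition}

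The proof first changes the tournament odds while keeping the parents fixed, and then moves the parents while keeping the odds fixed.

\begin{proof}
Put $r:=\rad\mu$ and $D:=W_2(\mu,\nu)$. Let $(X,X')$ be an optimal coupling of $\mu$ and $\nu$, and let $(Y,Y')$ be an independent copy. Define
\begin{gather*}
J(x,y,a):=\lambda^{-1}\bigl[\gamma Q_{x,y}+\omega(1-a)\delta_x+\omega a\,\delta_y\bigr],\\
a:=\tfrac12\bigl(1+\Phi(X;\mu)-\Phi(Y;\mu)\bigr),\qquad a':=\tfrac12\bigl(1+\Phi(X';\nu)-\Phi(Y';\nu)\bigr).
\end{gather*}
Then $F[\mu]=\E J(X,Y,a)$ and $F[\nu]=\E J(X',Y',a')$. Set $\widetilde F:=\E J(X,Y,a')$.

\emph{Changing the odds.} Both $F[\mu]$ and $\widetilde F$ dominate $\eta:=(\gamma/\lambda)R[\mu]$. By~\eqref{eq:meanvalue} and Cauchy--Schwarz,
\[
|\langle h,F[\mu]-\widetilde F\rangle|
=\frac\omega\lambda\bigl|\E[(a-a')(h(Y)-h(X))]\bigr|
\le\frac{\omega\sqrt\Rs}\lambda\,\|(a-a')(X-Y)\|_2\,\|\nabla h\|_{L^2(R[\mu])}.
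\]
Lemma~\ref{lem:transfer} therefore gives
\begin{equation}\label{eq:odds}
\sqrt\lambda\,W_2(F[\mu],\widetilde F)\le\omega\sqrt{\Rs/\gamma}\;\|(a-a')(X-Y)\|_2 .
\end{equation}
Let $U:=\Phi(X;\nu)-\Phi(X';\nu)$ and $V:=\Phi(Y;\nu)-\Phi(Y';\nu)$. Assumption~\ref{ass:selection} yields $\|U\|_2\le L_0D$, $\|UX\|_2\le L_1D$, and $|2(a-a')-(U-V)|\le2L_\Phi D$. Write
\[
(U-V)(X-Y)=UX+VY-(UY+VX).
\]
By independence,
\[
\E|UY+VX|^2=2r^2\,\E U^2+2|\E[UX]|^2\le2(L_0r+L_1)^2D^2 .
\]
Since also $\|X-Y\|_2\le\sqrt2\,r$, we obtain
\[
2\|(a-a')(X-Y)\|_2\le\bigl(2L_1+\sqrt2(L_0r+L_1)+2\sqrt2L_\Phi r\bigr)D
\le\sqrt2\bigl((L_0+2L_\Phi)r+3L_1\bigr)D .
\]
Inserting this in~\eqref{eq:odds} gives the second term of $\Theta$.

\emph{Moving the parents.} Couple $\widetilde F$ and $F[\nu]$ by using the same choice between crossover and tournament, the same parent order and input $\xi$, and the same tournament outcome. This gives
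\[
\lambda W_2^2(\widetilde F,F[\nu])\le(\gamma L_b+\omega)\,\E\bigl[|X-X'|^2+|Y-Y'|^2\bigr]=(2\gamma L_b+2\omega)D^2 .
\]
The triangle inequality completes the proof.
\end{proof}

The constant has no explicit dependence on $d$ and involves the radius of only one of the two laws. The latter fact lets us compare a deterministic law with a random empirical one. Define
\[
\bar\kappa(r):=\tfrac12\bigl(c_1+c_2-\lambda+\Theta(r)^2\bigr).
\]

\begin{theorem}[Stability under finite resistance]\label{thm:stability}
Suppose that Assumption~\ref{ass:selection} holds and $\Rs<\infty$. Every law in $\Ptwo$ is the initial value of exactly one solution, defined for all $t\ge0$. Any two solutions satisfy
\[
W_2(\mu_t,\nu_t)\le\exp\Bigl(\int_0^t\bar\kappa(\rad\mu_v)\,dv\Bigr)W_2(\mu_0,\nu_0).
\]
\end{theorem}

Given Proposition~\ref{prop:lipschitz}, this follows by coupling; see Appendix~\ref{app:flow}.

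\subsection{Lower bound: one rare individual}

The matching bound comes from a population concentrated at $y$ with a small fraction placed at $x$. Its proof is in Appendix~\ref{app:lower}.

\begin{proposition}[Resistance forces separation]\label{prop:lower}
Let $\Phi\in C^1(\R^d;[0,1])$ be independent of the population. Let $x\ne y$ satisfy $\nabla\Phi(x)\neq0$ and $|y|<r$. Put
\[
I:=\omega|\nabla\Phi(x)|\sqrt{\Res(x,y)},\qquad c_b:=1+\sqrt{L_b}.
\]
If $I=\infty$, then $\kappa(r)=\infty$. Otherwise,
\begin{equation}\label{eq:lower}
\kappa(r)\ge\frac{I^2}{4\gamma}-c_bI-\gamma c_b^2-L_M-\frac\lambda2 .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose the assembly is stable. For each $r$, Proposition~\ref{prop:lower} then bounds $I$ uniformly over the permitted pairs $(x,y)$. Taking $y=0$ and using~\eqref{eq:scaling} bounds $|x||\nabla\Phi(x)|$. Next fix $x$ with $\nabla\Phi(x)\ne0$ and take $r>|x|+1$. The choices $y=x+e$ bound $\Res(0,e)$ uniformly over unit vectors $e$. This proves~\eqref{eq:criterion}.

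Conversely, under~\eqref{eq:criterion}, Assumption~\ref{ass:selection} holds with $L_0=\|\nabla\Phi\|_\infty$ and $L_\Phi=0$. Theorem~\ref{thm:stability} gives
\[
\kappa(r)\le\bar\kappa(r)=\frac{\omega^2\Rs L_0^2}{4\gamma}r^2+O(r).
\]
Since $\nabla\Phi$ vanishes at infinity, there is a point $x_0$ with $|\nabla\Phi(x_0)|=L_0$. Apply~\eqref{eq:lower} with $x=x_0$ and $y=x_0+te$, where $t\uparrow r-|x_0|$ and $\Res(0,e)\to\Rs$. Then $I\to\omega L_0\sqrt\Rs\,(r-|x_0|)$, which gives the lower bound in~\eqref{eq:exact}.
\end{proof}

\begin{remark}[Reach of the lower bound]\label{rem:reach}
The proof applies to every pair of solutions with the chosen initial laws, so no choice among solutions restores stability. It also gives $\kappa(r)=\infty$ for all $r$ when recombination is absent, whatever the mutation. Finally, the bound persists if initial laws are required to have smooth positive densities. The last two statements are checked at the end of Appendix~\ref{app:lower}.
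\end{remark}

\section{From Stability to Uniqueness and Finite Populations}\label{sec:consequences}

Consider the following steady-state genetic algorithm with $N$ individuals and empirical law $\mu^N_t$. The initial positions are independent with law $\mu_0$. Each individual mutates according to
\[
dX^i_t=b_M(X^i_t;\mu_t^N)\,dt+B_M(X^i_t;\mu^N_t)\,dW^i_t,
\]
with independent Brownian motions. At the rings of its own Poisson clock of rate $\lambda$, it is replaced by a draw from $F[\mu^N_{t-}]$, that is, by a tournament winner or an offspring. Let $\epsilon_N(\mu)$ denote the expected squared $W_2$ distance between $\mu$ and the empirical law of $N$ independent draws from $\mu$.

\begin{corollary}[Finite-population error]\label{cor:particles}
Under the hypotheses of Theorem~\ref{thm:stability}, put $r_T:=\sup_{t\le T}\rad\mu_t$. For every $T<\infty$ and $N\ge1$,
\[
\sup_{t\le T}\E W_2^2(\mu_t^N,\mu_t)\le C\sup_{t\le T}\epsilon_N(\mu_t),
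\]
where $C$ depends only on $T,c_1,c_2,\lambda$, and $\Theta(r_T)$. If $r_\infty<\infty$ and $\bar\kappa(r_\infty)<0$, the same holds with $T=\infty$.
\end{corollary}

The proof is in Appendix~\ref{app:flow}. For this algorithm, the left side bounds the modulus $\mathcal A_N(T)$ that \citet[Corollary~6.1]{malo} take as an input. If $\mu_t$ has a bounded moment of some order $q>4$ on $[0,T]$, the right side is $O(N^{-1/2})$ for $d<4$, $O(N^{-1/2}\log(1+N))$ for $d=4$, and $O(N^{-2/d})$ for $d>4$ \citep[Theorem~1]{fournier-guillin}. For comparison, converting a bounded-Lipschitz error of order $N^{-1/d}$ by the inequality $W_2^2\le\mathrm{diam}\cdot W_1$ gives only $N^{-1/d}$, and needs bounded support. The case $T=\infty$ occurs, for instance, with constant $B_M$ and $b_M(x)=-kx$ for large $k$.

The next result shows that the crossover matters for the conclusions themselves: with midpoint crossover there need not be a single mean-field curve to approximate. Write $\check\mu$ for the image of $\mu$ under $x\mapsto-x$.

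\begin{theorem}[Nonuniqueness with midpoint crossover]\label{thm:nonunique}
Let $d=1$, $b_M=0$, and $B_M=\sigma\ge0$. Let $\phi\in C_c^\infty(\R)$ be odd, with $|\phi|\le1$ and $\phi(1)=1$, and put
\[
A(\mu):=\min\{1,W_2(\mu,\check\mu)\},\qquad\Phi(x;\mu):=\tfrac12\bigl(1-A(\mu)\phi(x)\bigr).
\]
Then Assumption~\ref{ass:selection} holds. With $b(x,y)=(x+y)/2$ and any $\omega,\gamma>0$, there is $T>0$ such that~\eqref{eq:trj} has two distinct solutions on $[0,T]$ starting from $\frac12(\delta_{-1}+\delta_1)$, both with bounded fourth moments.
\end{theorem}

The proof is in Appendix~\ref{app:nonunique}. These coefficients also satisfy the canonical Assumptions~4.5--4.7 of \citet{malo}. Increasing $\sigma$ does not restore uniqueness. Replacing the midpoint, with any positive probability, by a uniform point of the segment does, by Theorem~\ref{thm:stability} and Table~\ref{tab:instances}.

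\section{Verified Instances}\label{sec:instances}

Only the number $\Rs$ has to be computed for a given crossover. The following proposition, proved in Appendix~\ref{app:instances}, does so for the usual families. The symbol $\odot$ denotes the coordinatewise product.

\begin{proposition}[Computing the resistance]\label{prop:instances}
Let $e$ denote a unit vector.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=2pt]
\item \emph{Least resistance.} Always $\Rs\ge1$. Equality holds if and only if every $Q_{x,y}$ is uniform on the segment $[x,y]$.
\item \emph{Line rules.} Let $b=x+\xi(y-x)$ with real $\xi$, and let $\rho$ be the density of the absolutely continuous part of $\frac12\Law(\xi)+\frac12\Law(1-\xi)$. Then $\Rs=\int_0^1ds/\rho(s)$.
\item \emph{Few offspring near a parent.} If $Q_{0,e}(0<|z|\le\delta)=O(\delta^2)$ as $\delta\downarrow0$ for some $e$, then $\Rs=\infty$.
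\item \emph{Coordinatewise rules.} Let $b=x+\xi\odot(y-x)$, where the coordinates of $\xi$ are independent $\mathrm{Beta}(\theta,\theta)$ variables. Then $\Rs<\infty$ if and only if $d\theta<2$.
\end{enumerate}
\end{proposition}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llcc@{}}\toprule
Crossover & Mixing input & $\Rs$ & By\\\midrule
Uniform arithmetic & $\xi$ uniform on $[0,1]$ & $1$ & (b)\\
Blend along the line & $\xi$ uniform on $[-\alpha,1+\alpha]$, $\alpha\ge0$ & $1+2\alpha$ & (b)\\
Randomized midpoint & uniform with probability $p>0$, otherwise $\frac12$ & $1/p$ & (b)\\\midrule
Midpoint & $\xi=\frac12$ & $\infty$ & (b)\\
Simulated binary, along the line & distribution index $n>1$ & $\infty$ & (b)\\
Discrete (uniform or one-point) & $\xi\in\{0,1\}^d$ & $\infty$ & (c)\\
Coordinatewise, $d\ge2$ & independent $\xi_i$ with bounded density & $\infty$ & (c)\\\bottomrule
\end{tabular}
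\caption{Resistances of standard crossovers. The first group stabilizes selection and the second does not. The last column names the part of Proposition~\ref{prop:instances} used.}\label{tab:instances}
\end{table}

\paragraph{One random coefficient or $d$ of them.}
Blend crossover \citep{eshelman} can draw one coefficient for the whole vector or one for each coordinate. Both versions satisfy the same Lipschitz and moment checks. For $d\ge2$ only the first stabilizes selection, because a box of offspring has too little mass near each parent. Part (d) gives the concentration near the parents that independent Beta coefficients need.

\paragraph{Simulated binary crossover fails at the midpoint.}
Here $\xi=(1\pm\beta)/2$, where $\beta$ has density $\frac{n+1}2\min\{\beta^n,\beta^{-n-2}\}$ on $(0,\infty)$ \citep{deb}. Hence $\rho(s)=\frac{n+1}2|2s-1|^n$ on $[0,1]$. Finite resistance would require $n<1$, whereas the finite second moment in Assumption~\ref{ass:crossover} requires $n>1$.

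\paragraph{The assemblies of Malo et al.}
Their numerical study uses midpoint recombination. By Theorem~\ref{thm:main} and Remark~\ref{rem:reach}, no assembly of that form with selection switched on is stable on a smooth nonconstant objective. On the quartic and Rastrigin objectives, drawing the mixing coefficient uniformly makes the assemblies with recombination stable.

\section{Discussion and Limitations}\label{sec:discussion}

\paragraph{What the criterion adds.}
Generators add, but optimal stability rates do not: selection has an infinite rate, and its sum with a suitable crossover has a finite one. The unit to be checked is therefore the pair. The check remains reusable, since a single number computed from the crossover serves for every mutation and score in the stated classes.

\paragraph{What remains outside it.}
We treat two independently drawn parents, bounded scores, and globally Lipschitz mutation. Assortative mating, three-parent rules, exact ranks, and offspring noise of fixed variance are not covered. The results concern the continuous-time equation and its steady-state algorithm, not the iterates of a finite-step splitting. Infinite resistance rules out a bound of the form $e^{\kappa t}$. We do not claim that it rules out Lipschitz dependence at a fixed positive time, when later generations may fill the gaps. Nonuniqueness is proved only for midpoint crossover, with a population-dependent score.

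\paragraph{Stability and performance.}
Stability measures how reliably a run follows its mean-field description. It does not say that this description approaches a minimizer, which still needs a dissipation estimate.

\appendix

\section{Stability and Finite-Population Proofs}\label{app:flow}

We use two published results. First, optimal couplings can be chosen measurably in their marginals \citep[Corollary~5.22]{villani}. Second, we use the superposition principle of \citet{fournier-xu}. Consider a jump-diffusion on $[0,T]$ with measurable coefficients whose drift, diffusion coefficient, and mean absolute jump displacement per unit time are bounded by $C(1+|x|)$. Every probability-valued weak solution of its forward equation, with finite initial first moment, is the family of time marginals of a weak solution of the stochastic equation.

Since $Q_{0,0}=\delta_0$, Assumption~\ref{ass:crossover}(i) and~\eqref{eq:F} give
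\begin{equation}\label{eq:Fmoment}
\lambda(\rad F[\mu])^2\le(2\gamma L_b+2\omega)(\rad\mu)^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Fix $T<\infty$. For a continuous curve $m\colon[0,T]\to\Ptwo$, let $X^m$ start with law $m_0$ and follow the stochastic equation with coefficients $b_M(\cdot\,;m_t)$ and $B_M(\cdot\,;m_t)$. At the rings of an independent rate-$\lambda$ clock, reset it to an independent draw from $F[m_t]$. The coefficients are Lipschitz and there are finitely many resets, so this process exists and is unique in law. It satisfies $\E\sup_{t\le T}|X^m_t|^2<\infty$ and has no fixed jump times. Thus $\Psi(m)_t:=\Law(X^m_t)$ is a continuous curve in $\Ptwo$.

\emph{Solutions are the fixed points of $\Psi$.} A fixed point solves~\eqref{eq:trj} by It\^o's formula and~\eqref{eq:F}. Conversely, a solution $\mu$ solves the linear forward equation of $X^\mu$. The growth condition of the superposition principle holds by Assumption~\ref{ass:mutation} and~\eqref{eq:Fmoment}. Uniqueness in law then gives $\mu=\Psi(\mu)$.

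\emph{Coupling.} For two curves $m,m'$, use an optimal initial coupling, the same Brownian motion, the same clock, and optimal couplings of the reset laws. Put $D(t):=\E|X^m_t-X^{m'}_t|^2$. By It\^o's formula, \eqref{eq:onesided}, and Proposition~\ref{prop:lipschitz}, for almost every $t$,
\begin{equation}\label{eq:coupling}
\begin{aligned}
D'(t)&\le c_1D(t)+c_2W_2^2(m_t,m_t')+\lambda\bigl(W_2^2(F[m_t],F[m'_t])-D(t)\bigr)\\
&\le(c_1-\lambda)D(t)+\bigl(c_2+\Theta(\rad m_t)^2\bigr)W_2^2(m_t,m'_t).
\end{aligned}
\end{equation}
If $m$ and $m'$ are solutions, then $W_2^2(m_t,m'_t)\le D(t)$, so $D'\le2\bar\kappa(\rad m_t)D$. This proves the stability estimate and uniqueness.

\emph{Existence.} By linear growth and~\eqref{eq:Fmoment}, the function $y(t):=1+\E|X^m_t|^2$ satisfies $y'\le Cy+C(1+(\rad m_t)^2)$, with $C$ independent of $m$. Hence $\Psi$ preserves the complete set of curves with
\[
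m_0=\mu_0,\qquad1+(\rad m_t)^2\le\bigl(1+(\rad\mu_0)^2\bigr)e^{2Ct}.
\]
On this set, \eqref{eq:coupling} gives $W_2^2(\Psi(m)_t,\Psi(m')_t)\le C_T\int_0^tW_2^2(m_v,m'_v)\,dv$. A sufficiently high iterate of $\Psi$ is therefore a contraction, and $\Psi$ has a fixed point. Since $T$ was arbitrary, the solution is global.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:particles}]
Let $\bar X^1,\dots,\bar X^N$ be independent copies of $X^\mu$. Construct $X^i$ with the same initial point, Brownian motion, and clock as $\bar X^i$. When clock $i$ rings, draw $X^i_t$ conditionally on the new value $\bar X^i_t$, using an optimal coupling of $F[\mu_t]$ and $F[\mu^N_{t-}]$. The new value $\bar X^i_t$ has law $F[\mu_t]$ and is independent of the past, so $(X^i)_i$ has the law of the algorithm. Its second moments are locally bounded by linear growth and~\eqref{eq:Fmoment}.

Put $D_N(t):=N^{-1}\sum_i\E|X^i_t-\bar X^i_t|^2$, $c_3:=c_2+\Theta(r_T)^2$, and $\bar\epsilon:=\sup_{t\le T}\epsilon_N(\mu_t)$. Apply Proposition~\ref{prop:lipschitz} with the deterministic law $\mu_t$ as its first argument. As in~\eqref{eq:coupling},
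\[
D_N'\le(c_1-\lambda)D_N+c_3\,\E W_2^2(\mu_t,\mu^N_t).
\]
Comparison with the empirical law of the $\bar X^i_t$ gives, for every $\theta>0$,
\begin{equation}\label{eq:triangle}
\E W_2^2(\mu_t,\mu^N_t)\le(1+\theta)D_N(t)+(1+\theta^{-1})\bar\epsilon .
\end{equation}
Thus $D_N'\le(2\bar\kappa(r_T)+\theta c_3)D_N+(1+\theta^{-1})c_3\bar\epsilon$, with $D_N(0)=0$. Gr\"onwall's lemma and~\eqref{eq:triangle} prove the claim. For $T=\infty$, choose $\theta$ so that $2\bar\kappa(r_\infty)+\theta c_3<0$.
\end{proof}

\section{The Lower Bound: Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Put $u:=\nabla\Phi(x)/|\nabla\Phi(x)|$ and $\En:=\En_{x,y}$. Call $\psi\in C_c^\infty$ \emph{adapted} if $\nabla\psi=u$ near $x$ and $\nabla\psi=0$ near $y$. We first show that every adapted $\psi$ satisfies
\begin{equation}\label{eq:adapted}
\kappa(r)\ge\omega|\nabla\Phi(x)|\bigl(\psi(y)-\psi(x)\bigr)-\gamma\bigl(\sqrt{\En(\psi)}+\sqrt{L_b}\bigr)^2-L_M-\frac\lambda2 .
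\end{equation}

\subsection{A pair of dual potentials}
For small $\eps>0$, the map $T_\eps:=\mathrm{id}+\eps\nabla\psi$ is a diffeomorphism. Define $\psi_\eps\in C_c^\infty$ by
\[
\psi_\eps\circ T_\eps:=\psi+\tfrac\eps2|\nabla\psi|^2 .
\]
The function $w\mapsto\psi(w)+|w-T_\eps z|^2/(2\eps)$ is convex and has a critical point at $w=z$, where its value is $\psi_\eps(T_\eps z)$. Therefore
\begin{equation}\label{eq:dual}
\psi_\eps(w')-\psi(w)\le\frac{|w-w'|^2}{2\eps}\quad\text{for all }w,w',\qquad\text{with equality if }w'=T_\eps w .
\end{equation}
Taylor expansion gives $\psi_\eps=\psi-\frac\eps2|\nabla\psi|^2+O(\eps^2)$, uniformly on $\R^d$. Put $x_\eps:=T_\eps x=x+\eps u$. Near $x_\eps$, the function $\psi_\eps$ is affine with gradient $u$, and $\psi_\eps(x_\eps)=\psi(x)+\eps/2$. Near $y$, it is constant and equal to $\psi(y)$.

Take
\[
\mu_0:=p\,\delta_x+(1-p)\delta_y,\qquad\nu_0:=(T_\eps)_\#\mu_0=p\,\delta_{x_\eps}+(1-p)\delta_y .
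\]
Both have radius below $r$ when $p$ and $\eps$ are small. By~\eqref{eq:dual}, any solutions with these initial values satisfy
\[
W_2^2(\mu_t,\nu_t)\ge2\eps\bigl(\langle\psi_\eps,\nu_t\rangle-\langle\psi,\mu_t\rangle\bigr),
\]
and at $t=0$ both sides equal $p\eps^2$. The map $\mu\mapsto G[\mu](\varphi)$ is continuous on $\Ptwo$ for $\varphi\in C_c^\infty$, so the right side is differentiable at $t=0$. Definition~\ref{def:rate} now gives
\begin{equation}\label{eq:quotient}
\kappa(r)\ge\frac{G[\nu_0](\psi_\eps)-G[\mu_0](\psi)}{p\,\eps}.
\end{equation}

\subsection{The three contributions}
\emph{Mutation.} The Hessians of the two tests vanish at the respective atoms, so diffusion contributes nothing. Hence
\[
G_M[\nu_0](\psi_\eps)-G_M[\mu_0](\psi)=p\,u\cdot\bigl(b_M(x_\eps;\nu_0)-b_M(x;\mu_0)\bigr)\ge-p\eps L_M(1+\sqrt p).
\]

\emph{Selection.} For a two-point law,
\[
G_S[\mu_0](\psi)=\omega p(1-p)\bigl(\Phi(x)-\Phi(y)\bigr)\bigl(\psi(y)-\psi(x)\bigr),
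\]
and the same formula holds for $\nu_0$ with $x_\eps$ and $\psi_\eps$. Since $|\Phi(x)-\Phi(y)|\le1$,
\[
\liminf_{\eps\downarrow0}\frac{G_S[\nu_0](\psi_\eps)-G_S[\mu_0](\psi)}{p(1-p)\eps}\ge\omega|\nabla\Phi(x)|\bigl(\psi(y)-\psi(x)\bigr)-\frac\omega2 .
\]

\emph{Recombination.} Since $Q_{z,z}=\delta_z$,
\[
G_R[\mu_0](\psi)=\gamma p(1-p)\bigl(2\langle\psi,Q_{x,y}\rangle-\psi(x)-\psi(y)\bigr),
\]
and likewise for $\nu_0$. By Assumption~\ref{ass:crossover}(i), there are $Z\sim Q_{x,y}$ and $Z_\eps\sim Q_{x_\eps,y}$ with $\E|Z_\eps-Z|^2\le L_b\eps^2$. The expansion of $\psi_\eps$ gives
\begin{align*}
\E[\psi_\eps(Z_\eps)-\psi(Z)]&=\E[\nabla\psi(Z)\cdot(Z_\eps-Z)]-\tfrac\eps2\En(\psi)+O(\eps^2)\\
&\ge-\eps\sqrt{L_b\En(\psi)}-\tfrac\eps2\En(\psi)+O(\eps^2).
\end{align*}
Consequently,
\[
\liminf_{\eps\downarrow0}\frac{G_R[\nu_0](\psi_\eps)-G_R[\mu_0](\psi)}{p(1-p)\eps}\ge-\gamma\Bigl(\En(\psi)+2\sqrt{L_b\En(\psi)}+\frac12\Bigr).
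\]
Insert the three bounds in~\eqref{eq:quotient}, let $\eps\downarrow0$, and then let $p\downarrow0$. This proves~\eqref{eq:adapted}.

\subsection{Optimizing the potential}
For $h\in C_c^\infty$ and small $\delta>0$, put
\[
\psi^\delta(z):=h(z)+\chi\Bigl(\frac{z-x}\delta\Bigr)\bigl[h(x)+u\cdot(z-x)-h(z)\bigr]+\chi\Bigl(\frac{z-y}\delta\Bigr)\bigl[h(y)-h(z)\bigr].
\]
This function is adapted and agrees with $h$ at $x$ and $y$. Each bracket is $O(\delta)$ on the support of its cutoff, so $\nabla\psi^\delta$ is bounded uniformly in $\delta$. It converges to $\nabla h$ off $\{x,y\}$ and has norm at most one at those two points. By dominated convergence, $\limsup_{\delta\downarrow0}\En(\psi^\delta)\le\En(h)+1$.

For $s>0$, choose functions $h$ with $\En(h)\le s^2$ and $h(y)-h(x)\to s\sqrt{\Res(x,y)}$. Then~\eqref{eq:adapted} yields
\[
\kappa(r)\ge Is-\gamma(s+c_b)^2-L_M-\lambda/2 .
\]
If $I=\infty$, take $s=1$. Otherwise $s=I/(2\gamma)$ gives~\eqref{eq:lower}.\qed

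\paragraph{Verification of Remark~\ref{rem:reach}.}
The proof of~\eqref{eq:adapted} also works for $\gamma=0$, and its right side is then unbounded over adapted $\psi$. For the statement on densities, fix $\psi,p,\eps$. Approximate $\mu_0$ in $W_2$ by laws $\mu_0'$ with smooth positive densities, and put $\nu_0':=(T_\eps)_\#\mu_0'$, which also has such a density. By~\eqref{eq:dual}, the dual bound is still an equality at $t=0$. The initial distance and the two generator values converge to those used in~\eqref{eq:quotient}, so the same lower bound follows.

\section{Nonuniqueness: Proof of Theorem~\ref{thm:nonunique}}\label{app:nonunique}

The function $A$ is $2$-Lipschitz and $\phi$ has compact support, so Assumption~\ref{ass:selection} holds. We prescribe the value of $A$ as a function of time and then solve a fixed-point problem for it.

Let $P_t$ be convolution with $\mathcal N(0,\sigma^2t)$, and let $\|\cdot\|_{\rm TV}$ be the total mass of the variation. For $|s|\le1$, put
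\[
H[\mu]:=(\phi-\langle\phi,\mu\rangle)\mu,\qquad
F_s[\mu]:=\frac\omega\lambda\mu+\frac\gamma\lambda R[\mu]+\frac{\omega s}{2\lambda}H[\mu],
\]
so that $F[\mu]=F_{A(\mu)}[\mu]$. For a continuous \emph{control} $s\colon[0,T]\to[0,1]$, with $T\le1$, consider
\begin{equation}\label{eq:mild}
\mu_t=e^{-\lambda t}P_t\mu_0+\lambda\int_0^te^{-\lambda(t-v)}P_{t-v}F_{s(v)}[\mu_v]\,dv,\qquad\mu_0=\tfrac12(\delta_{-1}+\delta_1).
\end{equation}
The map $(s,\mu)\mapsto F_s[\mu]$ is probability-valued and Lipschitz in total variation. Picard iteration therefore gives a unique solution $\mu^s$, which depends continuously on the control in total variation, uniformly in time.

The map $F_s$ at most doubles fourth moments, so the iterates and their limit have fourth moments bounded uniformly in $s$ and $t$. Hence the dependence on $s$ is also continuous in $W_2$. Equation~\eqref{eq:mild} describes the law of a Brownian particle reset at rate $\lambda$ to a draw from $F_{s(t)}[\mu_t]$. This gives $W_2^2(\mu^s_t,\mu^s_{t'})\le C|t-t'|$, and it shows that $\mu^s$ solves~\eqref{eq:trj} whenever $s(t)=A(\mu^s_t)$.

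For $s\equiv0$ the curve is symmetric, so $A(\mu^s_t)=0$ and we have one solution. We construct a second with $s(t)\ge ct$. All constants below are uniform over controls.

\paragraph{Step 1: a nearly empty interval.}
Let $E_0:=\{\pm1\}$, $E_1:=\{0,\pm1\}$, and $E_2:=\{0,\pm\frac12,\pm1\}$. We claim that, for every $\delta>0$,
\[
q_k(t,\delta):=\mu_t\{z:\dist(z,E_k)>\delta\}\le C_\delta\,t^{k+1},\qquad k=0,1,2 .
\]
A Gaussian displacement over a time at most $t$ exceeds $\delta/2$ with probability at most $C_\delta t^3$. For $k=0$ the claim follows because the integral term in~\eqref{eq:mild} has mass at most $\lambda t$. If two parents are within $\delta/2$ of $E_{k-1}$, then both of them and their midpoint are within $\delta/2$ of $E_k$. Thus~\eqref{eq:mild} gives
\[
q_k(t,\delta)\le C_\delta t^3+2\lambda\int_0^tq_{k-1}(v,\delta/2)\,dv,
\]
and the claim follows by induction. In particular,
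\begin{equation}\label{eq:gap}
\mu_t([0.6,0.9])\le Ct^3 .
\end{equation}

\paragraph{Step 2: selection creates an imbalance.}
Put $\zeta_t:=\mu_t-\check\mu_t$ and $S(t):=\int_0^ts(v)\,dv$. The reflected curve solves~\eqref{eq:mild} with control $-s$, so
\[
\zeta_t=\int_0^te^{-\lambda(t-v)}P_{t-v}\Bigl\{\lambda\bigl(F_0[\mu_v]-F_0[\check\mu_v]\bigr)+\frac{\omega s(v)}2\bigl(H[\mu_v]+H[\check\mu_v]\bigr)\Bigr\}dv .
\]
The map $F_0$ is $2$-Lipschitz in total variation, and $\|H[\mu]\|_{\rm TV}\le1$. Gr\"onwall's lemma gives $\|\zeta_t\|_{\rm TV}\le\omega S(t)e^{2\lambda t}$.

Fix a smooth $g\colon\R\to[0,1]$ that vanishes on $(-\infty,0.7]$ and equals $1$ on $[0.8,\infty)$. The $F_0$ term contributes $O(tS(t))$ to $\langle g,\zeta_t\rangle$. As $t\downarrow0$, uniformly in $v\le t$ and in the control,
\[
\langle g,P_{t-v}H[\mu_v]\rangle=\Cov_{\mu_v}(P_{t-v}g,\phi)\longrightarrow\Cov_{\mu_0}(g,\phi)=\tfrac12 .
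\]
The same holds for $\check\mu_v$. For sufficiently small $T$, it follows that
\begin{equation}\label{eq:imbalance}
\langle g,\zeta_t\rangle\ge\frac\omega4S(t),\qquad t\le T .
\end{equation}

\paragraph{Step 3: the imbalance sustains selection.}
If $z\notin[0.6,0.9]$ and $|z-z'|<0.1$, then $g(z)=g(z')$. Apply this to an optimal coupling of $\mu_t$ and $\check\mu_t$. Markov's inequality and~\eqref{eq:gap} give
\[
\langle g,\zeta_t\rangle\le100\,W_2^2(\mu_t,\check\mu_t)+Ct^3 .
\]
Let $c:=\omega/1600$. If $s(t)\ge ct$ on $[0,T]$, then~\eqref{eq:imbalance} gives $\langle g,\zeta_t\rangle\ge200c^2t^2$. Decrease $T$ so that $CT\le100c^2$ and $cT\le1$. Then $A(\mu^s_t)\ge ct$ on $[0,T]$.

The map $s\mapsto A(\mu^s_\cdot)$ therefore preserves the nonempty closed convex set
\[
\{s\in C([0,T]):ct\le s(t)\le1\}.
\]
It is continuous and has a bounded, equicontinuous image. Schauder's theorem supplies a fixed point. The corresponding solution has $W_2(\mu_t,\check\mu_t)\ge ct$, so it differs from the symmetric one.\qed

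\section{Resistance Computations: Proof of Proposition~\ref{prop:instances}}\label{app:instances}

\begin{proof}[Proof of \textup{(b)}]
Let $\pi:=\frac12\Law(\xi)+\frac12\Law(1-\xi)$. Then $Q_{0,e}$ is the image of $\pi$ under $s\mapsto se$. If $\int_0^1\rho^{-1}<\infty$, Cauchy--Schwarz gives
\[
(h(e)-h(0))^2=\Bigl(\int_0^1e\cdot\nabla h(se)\,ds\Bigr)^2\le\En_{0,e}(h)\int_0^1\frac{ds}{\rho(s)} .
\]
Conversely, suppose $\Res(0,e)<\infty$. Testing with $h(z)=\int_0^{e\cdot z}g$ for $g\in C_c^\infty(\R)$ gives
\[
\Bigl(\int_0^1g\Bigr)^2\le\Res(0,e)\int g^2\,d\pi .
\]
By density in $L^2(\pi+\mathrm{Leb}|_{[0,1]})$, this extends to bounded Borel functions $g$. Let $Z$ be a Lebesgue-null Borel set carrying the singular part of $\pi$, and take $g:=(\rho+\delta)^{-1}\mathbf 1_{[0,1]\setminus Z}$. Then $\int g^2d\pi\le\int_0^1g$, so $\int_0^1(\rho+\delta)^{-1}\le\Res(0,e)$. Let $\delta\downarrow0$.
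\end{proof}

\begin{proof}[Proof of \textup{(a)}]
The inequality is~\eqref{eq:scaling}, and the computation in (b) shows that the uniform law attains it. Suppose $\Res(0,e)=1$. Test with $h(z)=e\cdot z+tg(z)$, where $g\in C_c^\infty$ and $t\in\R$:
\[
\bigl(1+t(g(e)-g(0))\bigr)^2\le1+2t\int\partial_eg\,dQ_{0,e}+t^2\En_{0,e}(g).
\]
The terms of first order in $t$ must agree. Hence $\int\partial_eg\,dQ_{0,e}=g(e)-g(0)=\int\partial_eg\,dU_e$, where $U_e$ is uniform on $[0,e]$. The finite signed measure $Q_{0,e}-U_e$ is therefore invariant under translations along $e$, so it vanishes. Assumption~\ref{ass:crossover}(ii) extends the conclusion to all pairs.
\end{proof}

\begin{proof}[Proof of \textup{(c)}]
Put $h_n(z):=\sum_{k=2}^{n+1}\chi(2^kz)$, so that $h_n(0)-h_n(e)=n$. The gradient of the $k$th term is $O(2^k)$ and vanishes outside the annulus $2^{-k}<|z|<2^{1-k}$. These annuli are disjoint and have $Q_{0,e}$-mass $O(4^{-k})$. Thus $\En_{0,e}(h_n)\le Cn$, and $\Res(0,e)\ge n/C$ for every $n$.
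\end{proof}

\begin{proof}[Proof of \textup{(d)}]
For $d=1$, use (b). Let $d\ge2$. In the direction $e=d^{-1/2}(1,\dots,1)$ we have $Q_{0,e}(|z|\le\delta)=O(\delta^{d\theta})$, so (c) applies when $d\theta\ge2$.

Suppose $d\theta<2$, so that $\theta<1$. On the cube $\mathcal C:=[0,1]^d$, the density of $\xi$ at $w$ is then at least $c|w|^{d(\theta-1)}$. For any unit vector $e$, put $\tilde h(w):=h(e\odot w)$, so that $|\nabla\tilde h(w)|\le|\nabla h(e\odot w)|$. Integrating along rays from the origin and applying Cauchy--Schwarz gives
\[
\Bigl|\tilde h(0)-\int_{\mathcal C}\tilde h\Bigr|
\le C\int_{\mathcal C}|\nabla\tilde h(w)|\,|w|^{1-d}\,dw
\le C'\,\En_{0,e}(h)^{1/2}\Bigl(\int_{\mathcal C}|w|^{2-d-d\theta}\,dw\Bigr)^{1/2}.
\]
The last integral is finite because $d\theta<2$. By symmetry, the same bound holds at the opposite corner, where $\tilde h$ equals $h(e)$. The constants do not depend on $e$, so $\Rs<\infty$.
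\end{proof}

\end{document}
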